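# A Hold-Out Proof of the Q-Value Error Bound for Object-Oriented POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wandzel, Kim, Tellex and Oh bound the error of sampled Q-values in a factored object-oriented POMDP, uniformly over policy trees, by an empirical Rademacher complexity plus a confidence term. Their argument quotes the Rademacher generalization bound, whose standard proof combines ghost-sample symmetrization with McDiarmid's inequality. We give a short, self-contained proof that uses neither. The Rademacher signs split the sample in two: one part selects a policy, and the other tests that single policy. This proves the stated bound, with smaller constants, for all object-factors simultaneously, and hence also for unfactored models. For the joint belief over two or more factors, we show that the inequality as printed is false: the complexities of the factors must be added, not maximized. The same short proof gives the corrected joint bound, whose leading coefficient is optimal.

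## Introduction

A planner that samples its environment uses the same samples to compare many policies. Its value estimates must therefore be accurate for all of those policies at once. For partially observable Markov decision processes (POMDPs) that factor into objects, Theorem 1 of [Wandzel *et al.*, n.d.] states such a guarantee in terms of Rademacher complexity.

The difficulty is that the policy with the largest error depends on the samples. The error of a *fixed* policy is just an average of independent bounded numbers, which is easy to control.

In this paper, we reduce the first problem to the second in one line. For every sample, the largest error in a given direction is at most twice the empirical Rademacher complexity plus twice an average of *hold-out errors*. Each hold-out error concerns one policy, evaluated on samples that played no part in selecting it.

We first use this inequality to prove the error bound. We then give a search problem showing that our one correction to the statement, a sum over factors for the joint belief, cannot be avoided.

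## Related Work

The analysis of [Wandzel *et al.*, n.d.] adapts that of [Jiang *et al.*, 2015] for MDPs. Its probabilistic content is the Rademacher generalization bound [Koltchinskii, 2001; Bartlett and Mendelson, 2002], which it quotes from [Scott, 2014].

The textbook proof of that bound has three stages [Mohri *et al.*, 2018]. The bounded-differences inequality [McDiarmid, 1989], a martingale result, compares the largest error with its expectation. Symmetrization against an independent ghost sample compares this expectation with the expected Rademacher complexity. Bounded differences then compares the expected complexity with the empirical one. Recent treatments keep this route [Bandeira *et al.*, 2026].

The shortest earlier proof we know applies bounded differences only once, to the largest error minus twice the Rademacher term [Koltchinskii, 2011]. It still needs both symmetrization and concentration for a nonlinear function of the sample. Sharper bounds come from stronger concentration results, such as Talagrand's inequality on the cube [Panchenko, 2003] or inequalities for self-bounding functions [Oneto *et al.*, 2013; Pellegrina, 2020]. Our only concentration tool is Hoeffding's lemma for one bounded real variable, which is already an ingredient of McDiarmid's proof.

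The devices we combine are old. Averaging over random splits and conditioning on one part is the standard way to decouple a quadratic form [de la Peña and Giné, 1999; Vershynin, 2011]. Selecting a function on one sample and testing it on another appears in [Vapnik and Chervonenkis, 1971], and comparing two halves of a sample underlies the maximum discrepancy of [Bartlett *et al.*, 2002]. Convexity is used to average dependent estimates in [Hoeffding, 1963], and hold-out estimates in particular in [Blum *et al.*, 1999]. We have not found the resulting inequality (8), or this proof of the Rademacher bound, in the literature.

## Preliminaries

### Rademacher complexity

For a class $\mathcal F$ and a training set $T=(z_1,\dots,z_n)$, the empirical Rademacher complexity is

$$
\widehat{\mathfrak R}_T(\mathcal F)=\mathbb E_\sigma\max_{f\in\mathcal F}\frac1n\sum_{j=1}^n\sigma_jf(z_j). \tag{1}
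$$

Here $\mathbb E_\sigma$ is the average over all $\sigma\in\{-1,+1\}^n$. We write $\mathbb E$ for expectation over the samples.

### Online POMDP Planning

We work in the setting of [Wandzel *et al.*, n.d.]. The sets of states, actions $A$ and observations are finite. Rewards lie in $[0,R_{max}]$ and the discount is $\gamma<1$, so returns lie in $[0,V_{max}]$ with $V_{max}=R_{max}/(1-\gamma)$.

A policy tree assigns an action to each belief reachable from the current belief $b$ within horizon $H$. These trees form a finite set $\Pi$. The value $Q_\pi(b,a)$ is the expected return of taking action $a$ and then following $\pi$. The value $V_\pi^{ao}(s')$ is the expected remaining return from state $s'$ after action $a$ and observation $o$.

### Factored OO-POMDP Model

A state $s=(c_1,\dots,c_m)$ consists of $m=|C|$ object-factors, and $b(s)=\prod_i b_i(c_i)$. Let $K\ge m$ be the number of states of a factor, summed over the factors.

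Under action $a$, the factors independently produce outcomes $z_i=(r_i,o_i,c_i')\sim p(\cdot\mid c_i,a)$. Rewards and values are assumed to be sums of non-negative contributions from the factors. With $f_\pi(z_i)=r_i+\gamma V_\pi^{ao_i}(c_i')$, this gives

$$
Q_\pi(b,a)=\sum_{i=1}^m Q_\pi(b_i,a),\qquad
Q_\pi(b_i,a)=\sum_{c_i}b_i(c_i)\,\mathbb E[f_\pi(z_i)\mid c_i,a]. \tag{2}
$$

It also gives, for all possible outcomes $z_1,\dots,z_m$ of an action,

$$
f_\pi(z_i)\ge0,\qquad \sum_{i=1}^m f_\pi(z_i)=r+\gamma V_\pi^{ao}(s')\le V_{max}. \tag{3}
$$

For each $c_i$ and $a$, a training set $T_{c_i,a}=(z_{c_i,a,j})_{j=1}^n$ is drawn from $p(\cdot\mid c_i,a)$, with all draws independent. The estimate $\widehat Q_\pi$ replaces each expectation in (2) by the average over the corresponding training set. Other conventions for the sampling and for $R_{max}$ are covered at the end of Appendix A.

## Theoretical Analysis

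This section states the bound, compares its two terms with the original ones, and shows that the first term is tight. The proofs are in Appendices A and B.

### Q-Value Estimation Error Bound

Theorem 1 of [Wandzel *et al.*, n.d.] asserts that, with probability at least $1-\delta$, the largest estimation error over policy trees is at most

$$
2\max_{i,\,c_i,\,a}\widehat{\mathfrak R}_{T_{c_i,a}}(\mathcal F)+\varepsilon_0,
\qquad
\varepsilon_0=\frac{3R_{max}}{1-\gamma}\sqrt{\frac1{2n}\log\frac{4|A|K}{\delta}}. \tag{4}
$$

That statement quantifies over the factor beliefs $b_i$, but displays the error at the joint belief $b$. We treat both.

**Theorem 1.** *Consider a factored OO-POMDP with $m$ object-factors, and let $0<\delta<1$. With probability at least $1-\delta$, for all actions $a$ and all factors $i$,*

$$
\max_{\pi\in\Pi}\big|Q_\pi(b_i,a)-\widehat Q_\pi(b_i,a)\big|\le2\rho_{i,a}+\varepsilon, \tag{5}
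$$

$$
\max_{\pi\in\Pi}\big|Q_\pi(b,a)-\widehat Q_\pi(b,a)\big|\le2\sum_{k=1}^m\rho_{k,a}+\varepsilon, \tag{6}
$$

*where*

- $\rho_{i,a}=\max_{c_i}\widehat{\mathfrak R}_{T_{c_i,a}}(\mathcal F)$, *with* $\mathcal F=\{f_\pi:\pi\in\Pi\}$;
- $\displaystyle\varepsilon=\frac{2R_{max}}{1-\gamma}\sqrt{\frac1{2n}\log\frac{2|A|(m+1)}{\delta}}$.

The first term of (5) is at most the first term of (4). The second satisfies $\varepsilon\le\frac23\varepsilon_0$, because $m+1\le2K$, and it no longer depends on the number of states. Hence the bound (4) holds for every factor belief, and for the joint belief when $m=1$.

For the joint belief with $m\ge2$, inequality (6) has a sum over factors where (4) has a maximum. The original proof writes the joint error as a sum over factors and bounds each summand, but does not carry the sum into its conclusion. No other proof can remove it.

**Proposition 2.** *Let $m\ge2$, $1\le\kappa<m$ and $0<\delta<1$. There are a model with $m$ object-factors, a belief $b$ and a sample size $n$ such that, with probability one, every action $a$ satisfies*

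$$
\max_{\pi\in\Pi}\big|Q_\pi(b,a)-\widehat Q_\pi(b,a)\big|>2\kappa\max_{i,a'}\rho_{i,a'}+\varepsilon_0 .
$$

Taking $\kappa=1$ refutes (4) for the joint belief. Taking $\kappa$ close to $m$ shows that the coefficient 2 in (6) cannot be lowered.

## Conclusion

The Q-value error bound follows from reading the Rademacher signs as a split into selection and test samples. The proof needs no ghost sample, no martingale and no expected Rademacher complexity. It improves the confidence term, and it shows that the joint error is governed by the sum of the factors' complexities. A comparison between factored and unfactored models should therefore use that sum.

## Appendix

### A. Proof of Theorem 1

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent, identically distributed random functions from a finite set $\Pi$ to $[0,V_{max}]$. Put*

$$
\mu=\mathbb EX_1,\qquad \widehat\mu=\frac1n\sum_jX_j,\qquad
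\widehat{\mathfrak R}=\mathbb E_\sigma\max_\pi\frac1n\sum_j\sigma_jX_j(\pi).
$$

*Then for every $t>0$,*

$$
\Pr\Big[\max_\pi|\mu(\pi)-\widehat\mu(\pi)|>2\widehat{\mathfrak R}+2t\Big]\le2e^{-2nt^2/V_{max}^2}. \tag{7}
$$

*Proof.* In the Rademacher sum, replace each sample that has a plus sign by its mean:

$$
G_\sigma(\pi)=\frac1n\sum_{j:\,\sigma_j=+1}\mu(\pi)-\frac1n\sum_{j:\,\sigma_j=-1}X_j(\pi).
$$

Let $\pi_\sigma$ maximize $G_\sigma$, with ties broken by a fixed order on $\Pi$. Define its hold-out error

$$
W_\sigma=\frac1n\sum_{j:\,\sigma_j=+1}\big(\mu(\pi_\sigma)-X_j(\pi_\sigma)\big),
$$

so that $G_\sigma(\pi_\sigma)=\frac1n\sum_j\sigma_jX_j(\pi_\sigma)+W_\sigma$. Each sign is positive for half of all $\sigma$. Hence, for every sample and every $\pi$,

$$
\mu(\pi)-\widehat\mu(\pi)\;=\;2\,\mathbb E_\sigma G_\sigma(\pi)\;\le\;2\,\mathbb E_\sigma G_\sigma(\pi_\sigma)\;\le\;2\widehat{\mathfrak R}+2\,\mathbb E_\sigma W_\sigma. \tag{8}
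$$

Now fix $\sigma$ and condition on the samples with a minus sign. This fixes $\pi_\sigma$. Then $W_\sigma$ is a sum of at most $n$ independent mean-zero variables, each confined to an interval of length $V_{max}/n$. By convexity and Hoeffding's lemma (Appendix C),

$$
\mathbb E\,e^{\lambda\mathbb E_\sigma W_\sigma}\le\mathbb E_\sigma\mathbb E\,e^{\lambda W_\sigma}\le e^{\lambda^2V_{max}^2/(8n)}.
$$

Markov's inequality with $\lambda=4nt/V_{max}^2$ gives $\Pr[\mathbb E_\sigma W_\sigma>t]\le e^{-2nt^2/V_{max}^2}$. With (8), this bounds $\mu-\widehat\mu$.

To bound $\widehat\mu-\mu$, apply the same argument to $V_{max}-X_j$. This leaves $\widehat{\mathfrak R}$ unchanged, because the signs have mean zero and are symmetric. ∎

*Proof of Theorem 1.* Fix an action $a$, and let $I$ be either a singleton $\{i\}$ or $\{1,\dots,m\}$. Apply Lemma 3 with $t=\varepsilon/2$ to

$$
X_j(\pi)=\sum_{i\in I}\sum_{c_i}b_i(c_i)f_\pi(z_{c_i,a,j})=\sum_sb(s)\sum_{i\in I}f_\pi(z_{c_i,a,j}).
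$$

These functions are independent and identically distributed, and by (3) they take values in $[0,V_{max}]$. By (2),

$$
\mu(\pi)=\sum_{i\in I}Q_\pi(b_i,a),\qquad \widehat\mu(\pi)=\sum_{i\in I}\widehat Q_\pi(b_i,a).
$$

A maximum of a sum is at most the sum of the maxima, so

$$
\widehat{\mathfrak R}\le\sum_{i\in I}\sum_{c_i}b_i(c_i)\,\widehat{\mathfrak R}_{T_{c_i,a}}(\mathcal F)\le\sum_{i\in I}\rho_{i,a}.
$$

The failure probability in (7) is $\delta/(|A|(m+1))$. A union bound over the at most $|A|(m+1)$ pairs $(a,I)$ gives (5) and (6). ∎

**Other conventions.** Suppose that each factor and action has a single training set $(z_{i,a,j})_{j=1}^n$, with a fresh $c_i\sim b_i$ drawn for each sample. The same proof applies to $X_j(\pi)=\sum_{i\in I}f_\pi(z_{i,a,j})$, with $\rho_{i,a}$ the complexity of that training set.

Suppose instead that different training sets may depend on one another, or that $R_{max}$ bounds only each factor's reward. Apply Lemma 3 to each of the $|A|K$ training sets separately. With probability at least $1-\delta$, each has largest error at most $2\widehat{\mathfrak R}_{T_{c_i,a}}(\mathcal F)+\varepsilon'$, where

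$$
\varepsilon'=2V_{max}\sqrt{\frac1{2n}\log\frac{2|A|K}{\delta}}\le\frac23\varepsilon_0.
$$

This strengthens Equation 9 of [Wandzel *et al.*, n.d.]. Averaging over $b_i$ gives (5) with $\varepsilon'$ in place of $\varepsilon$. Summing over $i$ then gives (6) with $m\varepsilon'$.

### B. Proof of Proposition 2

**The model.** An agent searches blindly for $m$ objects, each of which is a factor. Let $n\ge2$ and $N=n^2$. An object's state is `START`, a location in $\{1,\dots,N\}$, or `FOUND`. The actions are the pairs $(i,x)$ of an object and a location.

- From `START`, under any action, an object moves to a uniformly random location.
- Action $(i,x)$ moves object $i$ to `FOUND` if it is at location $x$. No other state changes occur.
- Each object in state `FOUND` pays reward 1 at each time step $0,\dots,H-1$.
- There is only one observation.

Thus $R_{max}=m$, $|A|=mN$ and $K=m(N+2)$. With a single observation, every policy tree executes a fixed sequence of actions, so its value is exactly additive over the objects. Let $b$ put every object at `START`. The two sampling conventions then give the same estimate.

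**The right-hand side.** Put $L=1/(1-\gamma)$. Each $f_\pi$ takes values in $[0,L]$. The maximum in (1) is therefore at most $L$ times the fraction of plus signs, so every $\rho_{i,a}\le L/2$. The right-hand side of the proposition is at most

$$
L(\kappa+\theta_n),\qquad
\theta_n=3m\sqrt{\frac1{2n}\log\frac{4m^2n^2(n^2+2)}{\delta}}.
$$

The quantity $\theta_n$ does not depend on $\gamma$ or $H$, and it tends to 0 as $n\to\infty$.

**The error.** Let $H>mN+1$, and fix the first action $a$ and any possible training sets. Let $\pi$ try, one after another, all pairs $(i,x)$ such that $x$ does not occur in object $i$'s training set for `START` and $a$. After that, let it repeat its last action. The successive searches produce distinct beliefs, and the repeated action leaves the final belief unchanged. So $\pi$ is a valid assignment of actions to beliefs.

This policy never finds an object at a sampled location, so $\widehat Q_\pi(b,a)=0$. In the true model, each object lands at an unsampled location with probability at least $1-n/N=1-1/n$. It is then in state `FOUND` from time $mN+1$ at the latest. Hence

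$$
Q_\pi(b,a)-\widehat Q_\pi(b,a)\ge L\,m\Big(1-\frac1n\Big)\big(\gamma^{mN+1}-\gamma^H\big).
$$

Choose $n$ so that $m(1-1/n)>\kappa+\theta_n$. Choosing $\gamma$ close to 1, and then $H$ large, brings the last factor as close to 1 as we wish. The error then exceeds $L(\kappa+\theta_n)$. None of these choices depends on the samples. ∎

### C. Supplemental Proof

For completeness we include the standard proof of the lemma of [Hoeffding, 1963]: *if $Y$ has mean zero and lies in an interval of length $\ell$, then $\mathbb Ee^{\lambda Y}\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$.*

Let $\psi(\lambda)=\log\mathbb Ee^{\lambda Y}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\lambda)$ is the variance of $Y$ under the law reweighted by $e^{\lambda Y-\psi(\lambda)}$. It is at most $\ell^2/4$, because $Y$ is within $\ell/2$ of the midpoint of the interval. Taylor's theorem gives $\psi(\lambda)\le\lambda^2\ell^2/8$. ∎
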